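\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\D}{\Delta}
\newcommand{\ty}{\tilde y}
\newcommand{\tx}{\tilde x}
\newcommand{\wn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Distributed Nash Equilibrium Seeking via Inexact-ADMM\\ at the Step-Size and Rate of Full-Information Gradient Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

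\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the inexact-ADMM algorithm of Salehisadaghiani, Shi and Pavel for Nash equilibrium seeking under partial-decision information. Their convergence theorem needs a penalty that grows with the condition number $\kappa$ of the game and a very small step-size, and it gives no linear rate. We prove that the same algorithm converges linearly with a penalty that does not depend on the monotonicity constant. On every connected graph, as $\kappa\to\infty$, its step-size threshold and its best worst-case rate are those of projected gradient play with full information, leading constants included. We prove matching lower bounds, and show that a factor of the inverse spectral gap is lost if the dual variable is removed. With one added extrapolation term, the number of iterations per digit of accuracy becomes $O(\kappa^{5/3})$. The best previous bound for single-loop consensus algorithms is $O(\kappa^2)$.
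\end{abstract}

\section{Introduction}

We consider $N$ players who seek a Nash equilibrium (NE) while each of them knows only its own cost and hears only from its neighbours in a communication graph. This partial-decision information setting describes, for instance, firms that compete over several markets and users who share the links of an ad-hoc network. Early algorithms for it relied on vanishing step-sizes \citep{Koshal,SP16}. \citet{SSP} obtained convergence with fixed step-sizes from an inexact Alternating Direction Method of Multipliers (ADMM).

Their result suggests that partial information is expensive. Let $\mu$ and $\theta_0$ be the strong monotonicity and Lipschitz constants of the game, and let $\kappa=\theta_0/\mu$. Let $\lambda_2$ be the algebraic connectivity of the graph, $d^*$ its maximal degree, and $\chi=d^*/\lambda_2$. With full information, projected gradient play converges for all step-sizes below $2\mu/\theta_0^2$. Theorem~1 of \citet{SSP} requires an effective step-size that is smaller by a factor of at least $N^2\chi^2\kappa^2/4$, and a penalty above $\kappa\theta_0/(4\lambda_2)$. The rate stated there is $o(1/k)$, for residuals. \emph{In this paper we show that, on every connected graph and to leading order in $\kappa$, the same algorithm loses nothing against full-information gradient play, either in step-size or in rate.}

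If the error is $O(\rho^k)$, we call $1/(1-\rho)$ a \emph{time constant}. Our results are as follows.
\begin{itemize}
\item The algorithm converges linearly once the penalty exceeds a threshold that does not involve $\mu$ and the step-size is small enough. The rate is the full-information one plus an explicit remainder (Theorem~\ref{thm:main}). Action sets may be unbounded, and strong monotonicity is needed only relative to the NE.
\item For any fixed graph and mixing weights, the exact step-size threshold is $(1+o(1))\,2\mu/\theta_0^2$ and the best worst-case time constant is $(2+o(1))\kappa^2$, as $\kappa\to\infty$. Without the dual variable, the time constant is at least of order $\chi\kappa^2$ for every step-size (Theorem~\ref{thm:sharp}).
\item If each player also reuses its previous gradient, the time constant on a fixed graph is $O(\kappa^{5/3})$ (Corollary~\ref{cor:rate}). An iteration still takes one exchange, one gradient and one projection.
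\end{itemize}

In distributed optimization, the analysis of ADMM starts from the convexity of each local objective. In a game the corresponding operator, the pseudo-gradient evaluated at the local estimates, is in general not monotone. The usual remedy is to restore monotonicity by a consensus penalty of order $\kappa\theta_0/\lambda_2$, and this penalty then limits the step-size. We do not restore monotonicity. We use instead the fact that the dual variable integrates the disagreement, so that the estimation error is driven by the \emph{second} differences of the iterates. We then show that second differences are of smaller order than first differences, in spite of the projections and with a pseudo-gradient that is only Lipschitz.

\medskip
\noindent\emph{\textbf{Related Works.}}
Linear rates were obtained after \citet{SSP} for algorithms without a consensus multiplier. Distributed gradient play has time constant $O(\kappa^4)$, and an accelerated version has $O(\kappa^3)$ on a subclass of games \citep{TSN,BG}. The proximal-point method of \citet{BBG} allows larger steps. Its rate is certified by a monotonicity modulus (their Lemma~3) that is at most $4\lambda_2/(N\kappa^2)$, so the network multiplies the leading term. \citet{TN23,TN25} use operator extrapolation and reach $O(\kappa^2)$ under restricted strong monotonicity, which they report as the best known rate in this setting. We remove the network from the $\kappa^2$ term for the unmodified ADMM algorithm, and lower the exponent to $5/3$ for its extrapolated version.

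All of these algorithms repeat a single update that contains one averaging step. A different approach is to run many communication rounds between gradient steps and so emulate a centralized extragradient method. This gives a dependence on $\kappa$ that is linear up to logarithms; see \citet{BSG} for saddle-point problems. We do not claim to improve on such multi-round schemes, and our lower bounds concern only the iteration studied here.

Several of our tools come from elsewhere. The dual variable acts as the integral term of a proportional-integral consensus filter \citep{FYL}. In distributed optimization, network-independent step-sizes were obtained by \citet{NIDS}, using convexity of the local objectives. We close a loop of estimates in exponentially weighted norms, as in the small-gain analysis of \citet{NOS}. Energy inequalities for successive differences of ADMM iterates appear in \citet{HY} and \citet{SSP}. The gain of half an order that we draw from one is a discrete analogue of the time regularity of evolution inequalities in \citet{Savare}. We treat the normal cone by the weighted off-by-one inequality of \citet{LRP}. The extrapolation step and its Lyapunov function are those of \citet{MT}; see also \citet{KLL}.

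Section~2 describes the game and Section~3 the algorithm. Section~4 contains the convergence theorem and the sharp rates. Section~5 works out two examples, the second of which gives the lower bounds, and Section~6 concludes.

\subsection{Notations and Background}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, and for the Frobenius ones of matrices. For $M\succeq0$, $\|X\|_M^2=\langle X,MX\rangle$. The all-ones vector is $\one$, and $\Diag(v)$ is the diagonal matrix with diagonal $v$. For a closed convex set $\Omega$, $\proj_\Omega$ is the projection and $N_\Omega$ is the normal cone, which is a monotone operator.

For an undirected graph, $N_i$ is the set of neighbours of $i$, $\mathbb D$ is the degree matrix and $L$ is the Laplacian. Recall that $0\preceq L\preceq2\mathbb D$. If the graph is connected, the kernel of $L$ is spanned by $\one$, and the second smallest eigenvalue $\lambda_2$ is positive.

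For a sequence $s$ let $\D s(k)=s(k)-s(k-1)$. Given $\rho\in(0,1)$ and a finite horizon $K\ge2$, let
\[
\wn{s}=\Big(\sum_{k=2}^K\rho^{-2k}\|s(k)\|^2\Big)^{1/2},
\]
and define $\wn{s}_M$ in the same way from $\|\cdot\|_M$. \emph{In estimates of these norms, $O(1)$ denotes a quantity bounded independently of $K$.} It may depend on the game, the parameters and the initial point. Shifting the index gives, for any sequence $s$ and any scalar sequence $S\ge0$,
\begin{align}
\wn{s(\cdot-1)}&\le\rho^{-1}\wn{s}+O(1),\label{eq:shift}\\
\sum_{k=2}^K\rho^{-2k}\D S(k)&\ge-(\rho^{-2}-1)\sum_{k=2}^K\rho^{-2k}S(k)-O(1).\label{eq:tele}
\end{align}
We also use that $O(1)\,t\le\epsilon t^2+O(1)$ for each fixed $\epsilon>0$.

\section{Problem Statement}

The game is specified by:
\begin{itemize}
\item $V=\{1,\dots,N\}$, $N\ge2$: the players,
\item $\Omega_i\subseteq\R$: the actions available to player $i$, with $\Omega=\prod_{i\in V}\Omega_i$,
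\item $J_i:\R^N\to\R$: the cost of player $i$, who controls only the coordinate $x_i$.
\end{itemize}

\begin{definition}
A profile $x^*\in\Omega$ is a NE if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$ for each $i\in V$.
\end{definition}

\begin{assumption}\label{as:convex}
Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$.
\end{assumption}

Let $F(x)=[\nabla_iJ_i(x)]_{i\in V}$ be the pseudo-gradient. Under Assumption~\ref{as:convex}, $x^*$ is a NE if and only if $-F(x^*)\in N_\Omega(x^*)$ \citep[Proposition~1.4.2]{FP}.

\begin{assumption}\label{as:mono}
$F$ is $\theta_0$-Lipschitz on $\R^N$. There are a NE $x^*$ and $\mu>0$ such that
$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in\R^N$.
\end{assumption}

\begin{assumption}\label{as:graph}
The players exchange messages over a connected undirected graph on $V$.
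\end{assumption}

The hypotheses of \citet[Theorem~1]{SSP} imply these three assumptions. Note that $\mu\le\theta_0$.

Our benchmark is full-information gradient play, $x(k)=\proj_\Omega\{x(k-1)-\eta F(x(k-1))\}$. Expanding the square gives
\begin{equation}\label{eq:q0}
\|x-x^*-\eta(F(x)-F(x^*))\|\le q_0\|x-x^*\|,\qquad q_0:=\sqrt{1-2\eta\mu+\eta^2\theta_0^2}.
\end{equation}
So the benchmark has rate $q_0$, and the game in Section~\ref{sec:rot} attains it. We have $q_0<1$ exactly when $\eta<2\mu/\theta_0^2$, and the least value of $q_0$ is $\sqrt{1-\kappa^{-2}}$.

\section{Distributed Inexact-ADMM Algorithm}

Player $i$ stores a dual variable $w^i\in\R^N$ and an estimate $x^i\in\R^N$ of the action profile. The entry $x^i_i=x_i$ is its own action. The parameters are penalties $c,c_0\ge0$ with $\bar c=c+c_0>0$, proximal weights $\beta_i>0$, and a switch $\nu\in\{0,1\}$. Let $\alpha_i=\beta_i+2\bar c|N_i|$.

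\begin{algo}\label{alg}
Each player $i$ picks $x^i(0)\in\R^N$ with $x_i^i(0)\in\Omega_i$, and sets $x^i(-1)=x^i(0)$ and $w^i(0)=0$. At iteration $k\ge1$ it sends $x^i(k-1)$ to its neighbours and computes
\begin{align*}
w^i(k)&=w^i(k-1)+c\sum_{j\in N_i}\big(x^i(k-1)-x^j(k-1)\big),\\
s^i(k)&=\alpha_i^{-1}\Big[\beta_ix^i(k-1)+\bar c\sum_{j\in N_i}\big(x^i(k-1)+x^j(k-1)\big)-w^i(k)\Big],\\
x_i^i(k)&=\proj_{\Omega_i}\Big\{s_i^i(k)-\alpha_i^{-1}\big[(1+\nu)\nabla_iJ_i(x^i(k-1))-\nu\nabla_iJ_i(x^i(k-2))\big]\Big\},\\
x^i_{-i}(k)&=s^i_{-i}(k).
\end{align*}
\end{algo}

\begin{remark}
For $\nu=0$ this is Algorithm~1 of \citet{SSP}, unchanged. For $\nu=1$ the gradient is extrapolated as in \citet{MT}. For $c=\nu=0$ the dual variable vanishes, and what remains is gradient play on an augmented mapping, of the type studied by \citet{TSN}.
\end{remark}

Let $X(k)\in\R^{N\times N}$ have rows $x^i(k)^T$. Its diagonal is the action profile $x(k)\in\Omega$. The extended pseudo-gradient is $\bF(X)=[\nabla_iJ_i(x^i)]_{i\in V}$. Define
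\[
A=\Diag([\alpha_i]_{i\in V}),\qquad H=A-\bar cL,\qquad \eta=\Big(\sum_{i\in V}\alpha_i\Big)^{-1},\qquad \pi=\eta A\one .
\]
Since $H=\Diag([\beta_i]_{i\in V})+\bar c(2\mathbb D-L)$, we have
\begin{equation}\label{eq:H}
0\prec H\preceq A\preceq\eta^{-1}I,\qquad \one^TH\one=\eta^{-1}.
\end{equation}
We split the estimates into a weighted mean and a disagreement,
\[
y(k)=X(k)^T\pi,\qquad E(k)=X(k)-\one y(k)^T,
\]
and write $\ty=y-x^*$ and $\tx=x-x^*$. Then $\pi^TE=0$, $LX=LE$, and $x-y$ is the diagonal of $E$. Let
\[
\lambda=\min\{v^TLv:\ \|v\|=1,\ \pi^Tv=0\}.
\]
Under Assumption~\ref{as:graph}, $\lambda>0$ because $\pi^T\one\ne0$. If the $\alpha_i$ are equal, then $\lambda=\lambda_2$.

\begin{proposition}\label{prop:form}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold, and put $f(k)=\bF(X(k))-F(x^*)$ and $p(k)=(1+\nu)f(k-1)-\nu f(k-2)$. For each $k\ge1$ there is $m(k)\in F(x^*)+N_\Omega(x(k))$ such that, with $g=p+m$,
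\begin{gather}
A\D X(k)+\bar cLX(k-1)+cL\sum_{t=0}^{k-1}X(t)+\Diag(g(k))=0,\label{eq:form}\\
\D y(k)=-\eta\big(p(k)+m(k)\big).\label{eq:mean}
\end{gather}
For $k\ge2$,
\begin{equation}\label{eq:second}
H\D^2X(k)+L\big(cE(k)+c_0\D E(k)\big)+\Diag(\D g(k))=0.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:form}.
\end{proof}

By \eqref{eq:mean}, $\eta$ is the effective step-size of the algorithm. Next we draw two consequences from \eqref{eq:second}. The first bounds the disagreement by second differences, and the second is an energy inequality for them.

\begin{lemma}\label{lem:point}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold, and let $S(k)=\|\D X(k)\|_H^2+c\|E(k)\|_L^2$. For $k\ge2$,
\begin{gather}
\|L(\bar cE(k)-c_0E(k-1))\|\le2\eta^{-1/2}\|\D^2X(k)\|_H,\label{eq:lag}\\
\D S(k)+\|\D^2X(k)\|_H^2+\bar c\lambda\|\D E(k)\|^2\le2\|\D p(k)\|\,\|\D x(k)\|.\label{eq:energy}
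\end{gather}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:second} by $\one^T$ gives $\D g^T=-\one^TH\D^2X$. By \eqref{eq:H} and the Cauchy--Schwarz inequality, both $\|\D g\|$ and $\|H\D^2X\|$ are at most $\eta^{-1/2}\|\D^2X\|_H$. Now \eqref{eq:lag} follows from \eqref{eq:second}.

The inner product of \eqref{eq:second} with $2\D X(k)$ is
\[
\D S(k)+\|\D^2X(k)\|_H^2+(c+2c_0)\|\D E(k)\|_L^2+2\langle\D p(k)+\D m(k),\D x(k)\rangle=0.
\]
Monotonicity of $N_\Omega$ gives $\langle\D m,\D x\rangle\ge0$. Also $c+2c_0\ge\bar c$ and $\|\D E\|_L^2\ge\lambda\|\D E\|^2$. This proves \eqref{eq:energy}.
\end{proof}

\section{Convergence Analysis}

Each component of $F$ is $\theta_0$-Lipschitz, so $\|\bF(X)-\bF(X')\|\le\theta_0\|X-X'\|$. No separate assumption on $\bF$ is therefore needed, as noted in \citet[Lemma~2]{BBG}. Let $\theta_1\ge\theta_0$ be any constant such that
\[
\|\bF(X+\one v^T)-\bF(X)\|\le\theta_1\|v\|\qquad\text{for all }X,\ v.
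\]
One can always take $\theta_1=\sqrt N\theta_0$. For quadratic games one can take $\theta_1=\theta_0$. Our condition on the penalties is
\begin{equation}\label{eq:pen}
c>0,\qquad (c+c_0)\lambda\ge100\,\theta_1 .
\end{equation}
It does not involve $\mu$, and it allows $c_0=0$. We use two dimensionless quantities,
\[
\omega=\eta\theta_0,\qquad \delta=\frac{\theta_0\sqrt{\eta\theta_1}}{c\lambda}.
\]
Under \eqref{eq:pen}, $\eta^{-1}\ge2\bar c\tr L\ge2\bar c\lambda\ge200\theta_1$, so $\eta\mu\le\omega\le1/200$. Hence, for $1-\eta\mu\le\rho<1$ and any sequence $s$,
\begin{equation}\label{eq:num}
\rho^{-2}-1\le2.1(1-\rho),\qquad
\wn{(1+\nu)s(\cdot-1)-\nu s(\cdot-2)}\le3.1\wn{s}+O(1),
\end{equation}
where the second bound follows from \eqref{eq:shift}.

The next lemma takes the place of restricted monotonicity in the augmented space.

\begin{lemma}\label{lem:gain}
Let Assumptions~\ref{as:convex}--\ref{as:graph} and \eqref{eq:pen} hold. Suppose that $\delta\le10^{-4}$ and
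\[
0<1-\rho\le\min\Big\{\eta\mu,\ \frac{c}{2\bar c},\ \frac{\eta c\lambda}{100}\Big\}.
\]
Then $\wn{E}\le470\,\delta\wn{\ty}+O(1)$ and $\eta\wn{m}\le15\,\omega\wn{\ty}+O(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

The important feature is the factor $\sqrt\eta$ in $\delta$. It makes the gain from $\ty$ to $E$ vanish with the step-size, even when the penalties stay fixed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:graph} and \eqref{eq:pen} hold. Let $q_0$ be as in \eqref{eq:q0}, let $q_1=1-\eta\mu/2$, and put
\begin{equation}\label{eq:rho}
\rho=\max\Big\{q_\nu+10^4\,\omega\delta,\ \ 1-\frac{c}{2\bar c},\ \ 1-\frac{\eta c\lambda}{100}\Big\}.
\end{equation}
If $\rho<1$, then for every initial point there is $C<\infty$ such that Algorithm~\ref{alg} satisfies
\[
\|x^i(k)-x^*\|\le C\rho^k\qquad\text{for all }i\in V,\ k\ge0.
\]
In particular, take any $c>0$ and $c_0\ge0$ with $(c+c_0)\lambda_2\ge100\theta_1$, and let $\beta_i=\alpha-2\bar c|N_i|$. Then the algorithm converges linearly for all sufficiently large $\alpha$.
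\end{theorem}

\begin{proof}
We have $q_\nu\ge1-\eta\mu\ge1-\omega$. So $\rho<1$ forces $\delta<10^{-4}$, and Lemma~\ref{lem:gain} applies. Let $Y=\wn{\ty}$. It suffices to show that $Y$ is bounded in $K$. Indeed, $\wn{E}$ is then bounded too, and $\|x^i(k)-x^*\|\le\|\ty(k)\|+\|E(k)\|$.

We view \eqref{eq:mean} as a perturbed full-information iteration. Put
\[
\varphi(k)=F(y(k))-F(x^*),\qquad p^\circ(k)=(1+\nu)\varphi(k-1)-\nu\varphi(k-2),\qquad u=p-p^\circ .
\]
Since $\|f-\varphi\|\le\theta_0\|E\|$, \eqref{eq:num} gives $\wn{u}\le3.1\theta_0\wn{E}+O(1)$. Monotonicity of $N_\Omega$ between $x(k)$ and $x^*$ gives $\langle m,\tx\rangle\ge0$, so $\langle m,\ty\rangle\ge-\|m\|\|E\|$. Hence, by \eqref{eq:mean},
\begin{equation}\label{eq:basic}
\langle\D y(k)+\eta p^\circ(k),\ty(k)\rangle\le\mathcal E(k):=\eta\|u(k)\|\|\ty(k)\|+\eta\|m(k)\|\|E(k)\|.
\end{equation}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:gain} and $(3.1+15)\cdot470<9000$,
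\begin{equation}\label{eq:err}
\sum_{k=2}^K\rho^{-2k}\mathcal E(k)\le\eta\wn{u}Y+\eta\wn{m}\wn{E}\le9000\,\omega\delta\,Y^2+O(1).
\end{equation}

\emph{Case $\nu=0$.} By \eqref{eq:basic} and \eqref{eq:q0},
\[
\|\ty(k)\|^2\le\langle\ty(k-1)-\eta\varphi(k-1),\ty(k)\rangle+\mathcal E(k)\le q_0\|\ty(k-1)\|\|\ty(k)\|+\mathcal E(k).
\]
Summing with weights $\rho^{-2k}$ and using \eqref{eq:shift} and \eqref{eq:err} yields
\[
\big(1-q_0/\rho-9000\,\omega\delta\big)Y^2\le O(1)\,Y+O(1).
\]
Since $1-q_0/\rho\ge\rho-q_0\ge10^4\omega\delta$, the coefficient on the left is positive. So $Y$ is bounded.

\emph{Case $\nu=1$.} Now $p^\circ(k)=\varphi(k)-\D\varphi(k)+\D\varphi(k-1)$, and Assumption~\ref{as:mono} gives
\begin{align*}
\langle p^\circ(k),\ty(k)\rangle\ge{}&\mu\|\ty(k)\|^2-\langle\D\varphi(k),\ty(k)\rangle+\langle\D\varphi(k-1),\ty(k-1)\rangle\\
&-\theta_0\|\D y(k-1)\|\|\D y(k)\|.
\end{align*}
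Let $\mathcal V=\|\ty\|^2-2\eta\langle\D\varphi,\ty\rangle+\frac12\|\D y\|^2$. As $\eta\|\D\varphi\|\le\omega\|\D y\|$ and $\omega\le1/200$, we have $0\le\mathcal V\le(1+\omega)(\|\ty\|^2+\|\D y\|^2)$. Insert the last display into \eqref{eq:basic}, and use $2\langle\D y,\ty\rangle=\D(\|\ty\|^2)+\|\D y\|^2$. This gives
\[
\D\mathcal V(k)+2\eta\mu\|\ty(k)\|^2+(\tfrac12-\omega)\|\D y(k)\|^2\le2\mathcal E(k).
\]
Summing with weights and using \eqref{eq:tele}, \eqref{eq:num} and \eqref{eq:err} yields
\[
\big(2\eta\mu-2.2(1-\rho)-18000\,\omega\delta\big)Y^2+\big(\tfrac12-\omega-2.2(1-\rho)\big)\wn{\D y}^2\le O(1).
\]
Since $1-\rho\le\eta\mu/2-10^4\omega\delta$, the first coefficient is at least $0.9\eta\mu$ and the second is positive. So $Y$ is bounded.

For the last claim, $\alpha_i=\alpha$ gives $\lambda=\lambda_2$ and $\eta=1/(N\alpha)$. For large $\alpha$ we have $1-q_\nu\ge\eta\mu/2$, whereas $\omega\delta$ is a constant multiple of $\eta^{3/2}$. Hence $\rho<1$.
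\end{proof}

\begin{remark}\label{rem:compare}
Theorem~1 of \citet{SSP} requires
\[
c_0\lambda_2>\frac{(\theta+\theta_0)^2}{4\mu}+\theta,\qquad
\lambda_{\min}(A-cL)>\frac{(\theta+2c_0d^*)^2}{2\bar\mu},
\]
where $\theta$ is a Lipschitz constant of $\bF$ and $\bar\mu\le\mu/N$ is a restricted monotonicity modulus. The first bound diverges as $\mu\to0$, while \eqref{eq:pen} does not change. Since $\lambda_{\min}(A-cL)\le\frac1N\sum_i\alpha_i$, the two bounds together force
\begin{equation}\label{eq:old}
\sum_{i\in V}\alpha_i>\frac{N^2\chi^2\kappa^2}{4}\cdot\frac{\theta_0^2}{2\mu}.
\end{equation}
Theorem~\ref{thm:sharp} below replaces the first factor by $1+o(1)$. We have not optimized the numerical constants in \eqref{eq:pen} and \eqref{eq:rho}, so the original conditions can be the milder ones when $\kappa$ is small.
\end{remark}

\subsection{Convergence Rate Analysis}

We first give an explicit tuning, valid for all $\kappa$. Let $T=N\chi\,\theta_1/\theta_0$. Thus one can take $T=N^{3/2}\chi$ in general, and $T=N\chi$ for quadratic games.

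\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold, and put $\bar\omega=\frac1{3000}\min\{T^{-1},(T\kappa)^{-2/3}\}$. Choose $\omega=\min\{\bar\omega,\kappa^{-1}\}$ if $\nu=0$, and $\omega=\bar\omega$ if $\nu=1$. Set
\[
\alpha=\frac{\theta_0}{N\omega},\qquad c=\frac{\alpha}{4d^*},\qquad c_0=0,\qquad\beta_i=\alpha-2c|N_i|.
\]
Then Theorem~\ref{thm:main} applies with $\rho\le1-\omega/(4\kappa)$. Up to an absolute constant factor, the time constant is at most
\[
\kappa^2+T^{2/3}\kappa^{5/3}+T\kappa\quad\text{if }\nu=0,\qquad\qquad
T^{2/3}\kappa^{5/3}+T\kappa\quad\text{if }\nu=1.
\]
\end{corollary}
\begin{proof}
Here $\beta_i\ge\alpha/2$, $\alpha_i=\alpha$, $\eta\theta_0=\omega$ and $c\lambda=1/(4N\chi\eta)$. So \eqref{eq:pen} reads $\omega\le1/(400T)$, which holds. Next, $\delta\le4T\omega^{3/2}$ and $3000^{3/2}>16\cdot10^4$, so $10^4\delta\le1/(4\kappa)$. In both cases $q_\nu\le1-\omega/(2\kappa)$; for $\nu=0$ this uses $\omega\le1/\kappa$. The first entry in \eqref{eq:rho} is therefore at most $1-\omega/(4\kappa)$. The second equals $1/2$, and the third is at most $1-\omega$.
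\end{proof}

We now determine the leading term exactly for $\nu=0$. Fix the graph and the \emph{mixing weights} $\pi_i=\eta\alpha_i$, $\eta c$ and $\eta c_0$. These fix the linear part of Algorithm~\ref{alg} and leave the step-size $\eta>0$ as the only free parameter. Define the worst-case rate
\[
R(\eta)=\sup\ \limsup_{k\to\infty}\|X(k)-\one x^{*T}\|^{1/k},
\]
where the supremum is over all initial points and all games that satisfy Assumptions~\ref{as:convex} and~\ref{as:mono} with the given $\mu$ and $\theta_0$. We compare two cases:
\begin{itemize}
\item[(a)] the algorithm of \citet{SSP}, with $c>0$, $c_0\ge0$ and $\nu=0$;
\item[(b)] the algorithm without a dual variable, with $c=0<c_0$, $\alpha_i=\alpha$ for all $i$, and $\nu\in\{0,1\}$.
\end{itemize}
In case (b), let $\tau=\alpha/(c_0\lambda_2)$. This is the inverse spectral gap of the mixing matrix $I-(c_0/\alpha)L$. It depends only on the graph and the weights, and $\tau>2\chi\ge1$.

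\begin{lemma}\label{lem:lower}
Let $\gamma\in(0,1)$ be arbitrary in case \emph{(a)}, and let $\gamma=\tau$ in case \emph{(b)}. There are $\omega_0,\kappa_0>0$, depending only on $\gamma$, the graph and the weights, such that for $\kappa\ge\kappa_0$,
\[
R(\eta)^2\ge1-2\eta\mu+\gamma\omega^2\quad\text{if }\omega\le\omega_0,\qquad\qquad R(\eta)>1\quad\text{if }\omega>\omega_0 .
\]
\end{lemma}
\begin{proof}
See Section~\ref{sec:rot}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix any connected graph and any mixing weights.
\begin{itemize}
\item[\emph{(i)}] In case \emph{(a)}, for each $\epsilon\in(0,1)$ and all sufficiently large $\kappa$,
\[
R(\eta)<1\ \text{ if }\ \sum_{i\in V}\alpha_i\ge(1+\epsilon)\frac{\theta_0^2}{2\mu},\qquad
R(\eta)>1\ \text{ if }\ \sum_{i\in V}\alpha_i\le(1-\epsilon)\frac{\theta_0^2}{2\mu}.
\]
Moreover, as $\kappa\to\infty$,
\[
\inf_{\eta>0}R(\eta)=1-\frac{1+o(1)}{2\kappa^2}.
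\]
\item[\emph{(ii)}] In case \emph{(b)}, for all sufficiently large $\kappa$, $\ \inf_{\eta>0}R(\eta)^2\ge1-1/(\tau\kappa^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\eta\mu=\omega/\kappa$, we have $1-2\eta\mu+\gamma\omega^2\ge1-1/(\gamma\kappa^2)$. Lemma~\ref{lem:lower} now gives (ii). It also gives the lower bound on the infimum in (i), because $\gamma<1$ is arbitrary there. If $\sum_i\alpha_i\le(1-\epsilon)\theta_0^2/(2\mu)$, then $2\eta\mu\le(1-\epsilon)\omega^2$, and the lemma with $\gamma=1-\epsilon/2$ gives $R(\eta)>1$.

For the upper bounds, take $\theta_1=\sqrt N\theta_0$ and suppose that $\omega\le2/\kappa$. The numbers $\eta c$, $\eta\bar c$ and $\lambda$ are fixed. So for large $\kappa$, \eqref{eq:pen} holds and the first entry in \eqref{eq:rho} is the largest. Thus
\[
\rho=q_0+C'\omega^{5/2},\qquad C'=\frac{10^4N^{1/4}}{\eta c\lambda},
\]
where $C'$ depends only on the graph and the weights. If $\sum_i\alpha_i\ge(1+\epsilon)\theta_0^2/(2\mu)$, then $\omega^2\le2\eta\mu/(1+\epsilon)$. Hence $\omega\le2/\kappa$ and
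\[
1-q_0\ge\tfrac12(1-q_0^2)\ge\tfrac12\epsilon\eta\mu,\qquad C'\omega^{5/2}\le2C'\eta\mu\sqrt{2/\kappa}.
\]
For large $\kappa$ this gives $\rho<1$, and $R(\eta)\le\rho$ by Theorem~\ref{thm:main}. Finally, the choice $\omega=1/\kappa$ gives $R(\eta)\le\sqrt{1-\kappa^{-2}}+C'\kappa^{-5/2}$.
\end{proof}

\begin{remark}
Within Algorithm~\ref{alg} with fixed weights and equal $\alpha_i$, an exponent below $2$ needs both the dual variable and the extrapolation. Part (i) excludes the first alone, and part (ii) excludes the second alone. The method of \citet{TN25} also extrapolates without a dual variable. It orders the mixing and gradient steps differently, so part (ii) does not literally cover it.
\end{remark}

\section{Examples}

\subsection{Example 1: Nash-Cournot game over networks}

In the Cournot game of \citet{SSP}, $F(x)=Qx+r$ with $Q$ symmetric and positive definite. Thus $\mu=\lambda_{\min}(Q)$ and $\theta_1=\theta_0=\lambda_{\max}(Q)$. For $\omega\le1$, inequality \eqref{eq:q0} holds with $1-\eta\mu$ in place of $q_0$. The proof of Theorem~\ref{thm:main} uses only that inequality and $q_0\ge1-\eta\mu$. So the restriction $\omega\le1/\kappa$ in Corollary~\ref{cor:rate} can be dropped, and the unmodified algorithm has time constant $O((N\chi)^{2/3}\kappa^{5/3}+N\chi\kappa)$.

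Their ill-conditioned instance has $N=20$, $d^*=3$, $\lambda_2=0.102$, $\mu=1.482$ and $\theta_0=1005$. For these data \eqref{eq:old} forces $\sum_i\alpha_i>10^{16}$. Corollary~\ref{cor:rate} certifies linear convergence at $\sum_i\alpha_i\approx1.6\times10^{10}$. This is still far above $\theta_0^2/(2\mu)\approx3.4\times10^5$, so our constants do not reach the asymptotic threshold on this instance.

\subsection{Example 2: Two opposing players}\label{sec:rot}

Choose any two players and label them $1$ and $2$. Let $t=1/\kappa$, $s=\sqrt{1-t^2}$, $\Omega=\R^N$, and
\[
J_1=\tfrac\mu2x_1^2+\theta_0s\,x_1x_2,\qquad J_2=\tfrac\mu2x_2^2-\theta_0s\,x_1x_2,\qquad J_i=\tfrac\mu2x_i^2\quad(i\ge3).
\]
Then $F(x)=Mx$ for a matrix $M$, the map $F$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz, and $x^*=0$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Characteristic equation.} Start from $X(0)=\one x_0^T$. The iteration is linear and $m=0$. Let $\hat X(z)$, $\hat f(z)$ and $\hat p(z)$ be the transforms $\sum_{k\ge0}(\cdot)z^{-k}$ of $X(k)$, $f(k)$ and $p(k+1)$. They are rational functions. By \eqref{eq:form},
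\[
\hat X=\frac{z}{z-1}\one x_0^T-G(z)\Diag(\hat p),\qquad
G(z)=\Big[(z-1)A+\Big(\bar c+\frac{cz}{z-1}\Big)L\Big]^{-1}.
\]
Also $\hat f_i=\sum_jM_{ij}\hat X_{ij}$ and $\hat p=h\hat f-\nu Mx_0$, where $h(z)=1+\nu(1-z^{-1})$. Put $B=hG/\eta$. This is a symmetric, strictly proper rational matrix that does not depend on $\eta$. With $\circ$ denoting the entrywise product, we obtain
\begin{equation}\label{eq:loop}
\big(I+\eta M\circ B(z)\big)\hat p(z)=\frac{z}{z-1}Mx_0 .
\end{equation}
The first two equations in \eqref{eq:loop} involve only $\hat p_1$ and $\hat p_2$. Their determinant is
\[
D(z)=(1+\omega tB_{11})(1+\omega tB_{22})+\omega^2s^2B_{12}^2 .
\]
Suppose that $z_0\notin\{0,1\}$ is a zero of $D$ and not a pole of $B$. Then $R(\eta)\ge|z_0|$. Otherwise $\hat p$ would be analytic at $z_0$ for every $x_0$. The right-hand sides of these two equations span $\mathbb C^2$ as $x_0$ varies, which would contradict $D(z_0)=0$.

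\emph{Small step-sizes.} Let $v_1=\one,v_2,\dots,v_N$ solve $Lv_l=\sigma_l\Diag(\pi)v_l$ and be orthonormal with respect to $\Diag(\pi)$. Then $\sigma_l>0$ for $l\ge2$, and
\[
\frac{G(z)}\eta=\frac{\one\one^T}{z-1}+\sum_{l\ge2}\frac{v_lv_l^T}{z-1+\eta\big(\bar c+cz/(z-1)\big)\sigma_l}.
\]
Hence $B(z)=\one\one^T/(z-1)+\Gamma(z)$ with $\Gamma$ analytic near $z=1$. In case (a), $\Gamma(1)=0$. In case (b), $\Gamma(1)=\Gamma^0+\nu\one\one^T$, where $\Gamma^0$ is the pseudo-inverse of $\eta c_0L$.

With $z=1+\omega\zeta$, the equation $\zeta^2D(z)=0$ becomes
\[
(\zeta+t+\omega t\zeta\Gamma_{11})(\zeta+t+\omega t\zeta\Gamma_{22})+s^2(1+\omega\zeta\Gamma_{12})^2=0 .
\]
At $\omega=0$ it has the root $\zeta_0=-t+\mathrm is$, at which the $\zeta$-derivative is $2\mathrm is$. By the implicit function theorem there is a root $\zeta=\zeta_0+\omega\zeta_1+O(\omega^2)$ as $\omega\to0$, uniformly in $t\in[0,\frac12]$, with
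\[
\zeta_1=\zeta_0\Big(\mathrm is\,\Gamma_{12}(1)-t\,\frac{\Gamma_{11}(1)+\Gamma_{22}(1)}2\Big).
\]
For small $\omega>0$, the point $z_0=1+\omega\zeta$ is neither $0$, $1$ nor a pole of $B$. Therefore, for $\kappa\ge2$,
\begin{equation}\label{eq:root}
R(\eta)^2\ge|z_0|^2=1-2\eta\mu+\omega^2\Big(1+t^2\big(\Gamma_{11}(1)+\Gamma_{22}(1)\big)-2s^2\Gamma_{12}(1)\Big)+O(\omega^3).
\end{equation}
In case (a) the coefficient of $\omega^2$ is $1>\gamma$.

In case (b), $\Gamma^0$ is nonzero, positive semidefinite and has zero row sums. So its least entry $-\ell$ is negative and lies off the diagonal. (Up to normalization, $\ell$ is one of the mixing parameters in \citealp[Chapter~4]{AF}.) Choose the two players so that $\Gamma^0_{12}=-\ell$. The matrix $\Gamma^0+\ell\one\one^T$ has nonnegative entries and row sums $N\ell$, so its spectral radius is $N\ell$. One of its eigenvalues is $1/(\eta c_0\lambda_2)=N\tau$, and hence $\ell\ge\tau$. Positive semidefiniteness gives $\Gamma^0_{11}+\Gamma^0_{22}\ge2\ell$. The coefficient of $\omega^2$ in \eqref{eq:root} is thus at least
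\[
1+2\ell+2\nu(t^2-s^2)\ge2\tau-1>\tau=\gamma .
\]
In both cases the first claim follows for some $\omega_0>0$ and all $\kappa\ge2$.

\emph{Large step-sizes.} Let $P$ be the square of a monic common denominator of the entries of $B$. Since $B$ is strictly proper, $PD$ is a monic polynomial of fixed degree. As $t\to0$ and $\omega\to\infty$, $PD/\omega^2$ tends to $PB_{12}^2$, which is not the zero polynomial because $B_{12}$ has a pole at $1$. So the largest coefficient of $PD$ tends to infinity in modulus, and so does its largest root. That root is eventually not a root of $P$. Hence there is $\omega_1>\omega_0$ such that $R(\eta)>1$ whenever $\omega\ge\omega_1$ and $\kappa$ is large.

Finally, let $\omega_0<\omega<\omega_1$. Then $\eta\mu\le\omega_1/\kappa$. For large $\kappa$, the number $\theta_0'=\omega_0/\eta$ lies in $[2\mu,\theta_0]$. Games with constants $(\mu,\theta_0')$ are admissible in the definition of $R(\eta)$. Applying the first claim to them gives $R(\eta)^2\ge1-2\omega_1/\kappa+\gamma\omega_0^2$, which exceeds $1$ for large $\kappa$.
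\end{proof}

The instability does not depend on the action sets being unbounded. With $\Omega_i=[-1,1]$, the iteration is the same linear one for as long as $\|X(k)\|<1$. So whenever the linear iteration has an unbounded trajectory, there are constrained trajectories that start arbitrarily close to the NE and leave this neighbourhood.

\section{Conclusions}

We proved that the inexact-ADMM algorithm of \citet{SSP} converges linearly with a penalty that is independent of the monotonicity constant. For ill-conditioned games on any fixed network, its step-size threshold and best rate agree to leading order with those of full-information gradient play. The dual variable is responsible for this, and together with extrapolation it gives the time constant $O(\kappa^{5/3})$. Three questions remain open: (1) whether the exponent $5/3$ is sharp for the extrapolated algorithm, (2) whether some lower bound on the penalties such as \eqref{eq:pen} is necessary, and (3) whether the results extend to directed graphs.

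\appendix

\section{Proof of Proposition~\ref{prop:form}}\label{app:form}

The dual update and $w^i(0)=0$ show that $w^i(k)^T$ is row $i$ of $cL\sum_{t=0}^{k-1}X(t)$. By the definition of $\alpha_i$,
\[
\alpha_is^i(k)=\alpha_ix^i(k-1)-\bar c\sum_{j\in N_i}\big(x^i(k-1)-x^j(k-1)\big)-w^i(k).
\]
The projection step says that, for some $n_i(k)\in N_{\Omega_i}(x_i(k))$,
\[
\alpha_ix_i^i(k)=\alpha_is_i^i(k)-p_i(k)-F_i(x^*)-n_i(k).
\]
Put $m(k)=F(x^*)+n(k)$. Together with $x^i_{-i}(k)=s^i_{-i}(k)$, these relations are the rows of \eqref{eq:form}. Multiplying \eqref{eq:form} by $\eta\one^T$ gives \eqref{eq:mean}. For $k\ge2$, subtracting \eqref{eq:form} at $k-1$ from \eqref{eq:form} at $k$ gives
\[
A\D^2X(k)+\bar cL\D X(k-1)+cLX(k-1)+\Diag(\D g(k))=0.
\]
Substitute $\D X(k-1)=\D X(k)-\D^2X(k)$ and $X(k-1)=X(k)-\D X(k)$, and use $LX=LE$. The result is \eqref{eq:second}.\qed

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

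We abbreviate
\[
Y=\wn{\ty},\qquad e=\wn{E},\qquad v=\wn{\D y},\qquad b=\wn{\D E},\qquad a=\wn{\D^2X}_H .
\]
These are finite because $K$ is finite. The Lipschitz bounds give $\|f\|\le\theta_0(\|\ty\|+\|E\|)$ and $\|\D f\|\le\theta_1(\|\D y\|+\|\D E\|)$. So by \eqref{eq:num},
\begin{equation}\label{eq:p}
\eta\wn{p}\le3.1\,\omega(Y+e)+O(1),\qquad \wn{\D p}\le3.1\,\theta_1(v+b)+O(1).
\end{equation}
Since $x-y$ is the diagonal of $E$, we also have $\wn{\tx}\le Y+e$ and $\wn{\D x-\D y}\le b$.

\emph{Step 1: the disagreement is bounded by second differences.} From \eqref{eq:lag} and \eqref{eq:shift},
\[
(\bar c-c_0/\rho)\wn{LE}\le2\eta^{-1/2}a+O(1).
\]
The hypothesis on $\rho$ gives $\bar c\rho-c_0\ge c/2$, and hence $\bar c-c_0/\rho\ge c/2$. From $\lambda\|E\|^2\le\|E\|_L^2\le\|E\|\|LE\|$ we get $\lambda\|E\|\le\|LE\|$ and $\sqrt\lambda\|E\|_L\le\|LE\|$. Therefore
\begin{equation}\label{eq:s1}
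e\le\frac{4a}{c\lambda\sqrt\eta}+O(1),\qquad \wn{E}_L\le\frac{4a}{c\sqrt{\lambda\eta}}+O(1).
\end{equation}

\emph{Step 2: second differences are bounded by first differences.} By \eqref{eq:H} and $\pi^T\D E=0$,
\[
\|\D X\|_H^2\le\|\D X\|_A^2=\eta^{-1}\|\D y\|^2+\|\D E\|_A^2\le\eta^{-1}\big(\|\D y\|^2+\|\D E\|^2\big).
\]
We combine this with $1-\rho\le\eta\mu$, and we combine \eqref{eq:s1} with $1-\rho\le\eta c\lambda/100$. By \eqref{eq:num}, and since $2.1\cdot16/100<1/2$,
\[
(\rho^{-2}-1)\sum_{k=2}^K\rho^{-2k}S(k)\le2.1\mu(v^2+b^2)+\tfrac12a^2+O(1).
\]
Now sum \eqref{eq:energy} with weights $\rho^{-2k}$, and apply \eqref{eq:tele}, \eqref{eq:p} and the last display. As $\mu\le\theta_1$ and $6.2+2.1<9$,
\[
\tfrac12a^2+\bar c\lambda b^2\le9\theta_1(v+b)^2+O(1).
\]
By \eqref{eq:pen} this gives $b\le0.3(v+b)+O(1)$. It also gives $a\le\sqrt{18\theta_1}\,(v+b)+O(1)$. Hence
\begin{equation}\label{eq:s2}
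b\le\tfrac12v+O(1),\qquad a\le6.5\sqrt{\theta_1}\,v+O(1),\qquad e\le26\,\frac\delta\omega\,v+O(1),
\end{equation}
where the last bound uses \eqref{eq:s1} and $\delta/\omega=\sqrt{\theta_1/\eta}/(c\lambda)$.

\emph{Step 3: first differences are bounded by the distance to the NE.} Let $\psi(k)=\langle F(x^*),\tx(k)\rangle$, which is nonnegative because $x^*$ is a NE. The point $\rho^2x(k-1)+(1-\rho^2)x^*$ lies in $\Omega$, and $m(k)-F(x^*)\in N_\Omega(x(k))$. Thus
\[
\langle m(k),\tx(k)-\rho^2\tx(k-1)\rangle\ge\psi(k)-\rho^2\psi(k-1).
\]
With weights $\rho^{-2k}$ the right-hand side telescopes, and its sum is at least $-\rho^{-2}\psi(1)$. By \eqref{eq:mean}, $\tx(k)-\rho^2\tx(k-1)=-\eta m(k)+r(k)$, where
\[
r(k)=-\eta p(k)+\big(\D x(k)-\D y(k)\big)+(1-\rho^2)\tx(k-1).
\]
Hence $\eta\wn{m}^2\le\wn{m}\wn{r}+O(1)$, and so $\eta\wn{m}\le\wn{r}+O(1)$. By \eqref{eq:p}, \eqref{eq:shift} and $(1-\rho^2)/\rho\le2.1\omega$,
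\[
\eta\wn{m}\le5.2\,\omega(Y+e)+b+O(1).
\]
Using \eqref{eq:mean} again, together with \eqref{eq:p} and \eqref{eq:s2},
\[
v\le\eta\wn{m}+\eta\wn{p}\le8.3\,\omega(Y+e)+\tfrac12v+O(1).
\]
It follows that
\begin{equation}\label{eq:s3}
v\le17\,\omega(Y+e)+O(1),\qquad \eta\wn{m}\le14\,\omega(Y+e)+O(1).
\end{equation}

\emph{Step 4: closing the loop.} By \eqref{eq:s2} and \eqref{eq:s3}, $e\le442\,\delta(Y+e)+O(1)$. Since $\delta\le10^{-4}$, this gives $e\le470\,\delta Y+O(1)$ and $Y+e\le1.05\,Y+O(1)$. Then \eqref{eq:s3} gives $\eta\wn{m}\le15\,\omega Y+O(1)$.\qed

\end{document}
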